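# A Short Proof of the Kernel Approximation Behind Neural Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salgia, Vakili and Zhao (2022) base their analysis of neural contextual bandits on an approximation theorem: a trained network of polynomial width with activation $\max(0,u)^s$ is close to the ridge regressor of its neural tangent kernel. We give a short, self-contained proof of this theorem. It consists of (i) one estimate on inner products of gradients near initialization, which needs no Gaussian conditioning lemma and no Hessian bound, and (ii) one deterministic induction along gradient descent, with or without a ridge penalty. We then derive confidence intervals and, under two conventions that we make explicit, the regret bound for their algorithm.

## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees one feature vector for each of $K$ actions, picks an action, and observes a noisy reward. Algorithms for this problem need confidence intervals for the unknown reward function. For linear and kernel models, these come from the closed form of ridge regression (Auer, 2002; Valko et al., 2013). A trained neural net has no closed form. Neural bandit analyses (Zhou et al., 2020; Kassraie and Krause, 2022) therefore first compare it with ridge regression for the neural tangent (NT) kernel of Jacot et al. (2018). That comparison is our subject.

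### 1.1 Existing Results on the Approximation Error

Arora et al. (2019) proved a non-asymptotic comparison for ReLU nets. Salgia, Vakili and Zhao (2022), henceforth SVZ, extended it to all activations $\sigma_s(u)=\max(0,u)^s$. This is their Theorem 1, on which their confidence and regret bounds rest.

Both proofs compute the kernel at initialization by backpropagation. Each backward step multiplies a weight matrix by a vector that depends on that same matrix. The dependence is removed by conditioning on the forward pass, splitting the matrix with orthogonal projections, resampling one part, and estimating the cross terms. SVZ use seventeen auxiliary lemmas to control the kernel at initialization.

For the training phase, they refer to the proof of Arora et al., substituting the Hessian bound of Liu et al. (2020). That bound concerns Lipschitz activations with Lipschitz derivative. No $\sigma_s$ has both properties, so a further argument is needed there.

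### 1.2 Contribution

We prove Theorem 1 of SVZ, training included, from two lemmas.

Lemma 1 controls inner products of gradients taken at any two points near initialization. To compute the kernel, we follow the *diagonal* of the Gram matrix of each layer's Jacobians *forward* through the net. Each new diagonal entry involves a quadratic form $w^\top Mw$ in a fresh Gaussian row $w$. It is close to $\operatorname{tr}M$, and this trace involves only the diagonal entries of the previous layer. The dependence problem never arises. The only concentration tools are Khintchine's inequality and the usual bounds for a Gaussian variable and a Gaussian matrix.

Lemma 2 compares gradient descent directly with the limiting regressor, without a linearized network in between. One potential function handles every ridge parameter $\lambda\ge0$, uniformly in the number of steps.

Our constants depend on $s$ and on the depth $L$. SVZ's Theorem 1 also fixes $L$, but it lists $s$ among the arguments of the polynomial. Proposition 1 shows that polynomial dependence on $s$ is impossible, so their theorem must be read with $s$ fixed.

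### 1.3 Other Related Work

The forward recursion is due to Jacot et al. (2018), who send the widths to infinity one at a time. Yang (2020) proves simultaneous limits by Gaussian conditioning. At finite width, the works closest to our kernel computation are the following two. Mohamadi et al. (2023) show that the matrix-valued kernel of a ReLU-type net is nearly scalar. Terjék and González-Sánchez (2025) treat piecewise linear activations by concentrating a quadratic form in the output weights and then proving approximate gradient independence. We apply the quadratic form step at every layer, which makes their second stage unnecessary for our purpose.

Several other ideas are borrowed. The estimate for the activations follows Daniely et al. (2016). The use of the sup norm of backpropagated vectors comes from Liu et al. (2020), and the count of ReLU sign changes from Allen-Zhu et al. (2019). Confining the iterates to a ball is the standard lazy training strategy (Du et al., 2019; Chizat et al., 2019). Lee et al. (2020) treat a ridge penalty.

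Zhou et al. (2026a,b) give recent comparisons for ReLU and for bounded smooth activations. These do not cover $\sigma_s$ for $s\ge2$. For ReLU, Arora et al. (2019) and Zhou et al. (2026a) obtain polynomial dependence on the depth, which we do not pursue.

## 2 Preliminaries and Problem Formulation

Inputs lie on the unit sphere $\mathbb S^{d-1}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The collection $W$ of all weights is treated as one vector. The symbol $\mathrm{poly}$ denotes a polynomial whose degree and coefficients depend only on $s$ and $L$.

### 2.1 The Neural Net Model and Corresponding NT Kernel

Fix integers $s,L\ge1$. Put $\sigma_0=\mathbf 1_{(0,\infty)}$, so that $\sigma_s'=s\sigma_{s-1}$, and put $c=2/(2s-1)!!$. With superscripts denoting layers, the net is

$$a^0=x,\qquad z^l=W^la^{l-1},\qquad a^l=\sqrt{c/m}\;\sigma_s(z^l),\qquad f(x;W)=z^{L+1}.$$

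Here $W^1\in\mathbb R^{m\times d}$, $W^2,\dots,W^L\in\mathbb R^{m\times m}$ and $W^{L+1}\in\mathbb R^{1\times m}$. The initialization $W_0$ has independent $\mathcal N(0,1)$ entries. Let $g(x;W)$ be the gradient in $W$, computed by the chain rule. Then

$$f(x;W+U)-f(x;W)=\int_0^1\langle g(x;W+\theta U),U\rangle\,d\theta. \tag{1}$$

This also holds for $s=1$. Along a segment, each preactivation is continuous and piecewise polynomial. On each piece it either vanishes identically or has finitely many zeros, so the chain rule fails at only finitely many $\theta$.

Let $\phi_j(\rho)=\mathbb E[\sigma_j(X)\sigma_j(Y)]$, where $X,Y$ are jointly Gaussian and standard, with correlation $\rho$. For inputs $x,\bar x$, set $\Sigma_0=\Theta_0=\langle x,\bar x\rangle$ and

$$\Sigma_l=c\,\phi_s(\Sigma_{l-1}),\qquad \dot\Sigma_l=cs^2\phi_{s-1}(\Sigma_{l-1}),\qquad \Theta_l=\Sigma_l+\dot\Sigma_l\Theta_{l-1}.$$

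The NT kernel is $k(x,\bar x)=\Theta_L$. It is positive semidefinite, being a limit of Gram kernels (Lemma 1). When $x=\bar x$, we have $\Sigma_l=1$ and $\dot\Sigma_l=s^2/(2s-1)$. Thus $\kappa:=k(x,x)\ge2$ depends only on $s$ and $L$.

### 2.2 Assumptions on Neural Net and NT Kernel

For a dataset $(x_i,y_i)_{i\le n}$, let $H=[k(x_i,x_j)]_{i,j}$ and $k_x=(k(x,x_i))_i$. The kernel ridge regressor is

$$f_{\mathrm{NTK}}(x)=k_x^\top(H+\lambda I)^{-1}y.$$

**Assumption 1.** The inputs are fixed, $|y_i|\le B$, and $H\succeq\lambda_0I$, where $\lambda,\lambda_0\ge0$ and $\mu:=\lambda+\lambda_0>0$.

SVZ also assume that the initial output is zero. We enforce this in the standard way, by training $F(x;W)=f(x;W)-f(x;W_0)$. This equals $f$ whenever their assumption holds. Let $W_j$ be the iterates of gradient descent from $W_0$, with step $\eta$, on

$$\tfrac12\sum_{i=1}^n\big(F(x_i;W)-y_i\big)^2+\tfrac\lambda2\|W-W_0\|^2.$$

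After $J$ steps, the trained net is $f_{\mathrm{NN}}=F(\cdot\,;W_J)$. The penalty is normalized to match $f_{\mathrm{NTK}}$. The additional factor $m$ in SVZ's pseudo code would replace the ridge parameter by $m\lambda$.

### 2.3 The Bandit Problem and Information Gain

The contexts $x_{t,a}$, for $t\le T$ and $a\le K$, are fixed in advance. Playing $a_t$ yields the reward $h(x_{t,a_t})+\xi_t$. The regret is

$$R(T)=\sum_{t=1}^T\Big(\max_ah(x_{t,a})-h(x_{t,a_t})\Big).$$

**Assumption 2.** The function $h$ takes values in $[0,1]$ and has norm at most $S$ in the reproducing kernel Hilbert space of $k$. The noise is independent of $W_0$, and $\mathbb E[e^{\zeta\xi_t}\mid\xi_1,\dots,\xi_{t-1}]\le e^{\zeta^2\nu^2/2}$ for all real $\zeta$.

For $\lambda>0$, the information gain $\Gamma_k(T)$ is the supremum of $\log\det(I+H/\lambda)$ over all lists of at most $T$ inputs.

## 3 Approximation Error and Confidence Bounds

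The following is Theorem 1 of SVZ, with the training schedule made explicit.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\varepsilon,\delta\in(0,1)$ and $m\ge\mathrm{poly}(n,B,1/\mu,1/\varepsilon,\log(1/\delta))$. Then for every $x\in\mathbb S^{d-1}$, with probability at least $1-\delta$,*

$$|f_{\mathrm{NN}}(x)-f_{\mathrm{NTK}}(x)|\le\varepsilon$$

*for all $0<\eta\le\dfrac1{n\kappa+\lambda}$ and all $J\ge\dfrac1{\eta\mu}\log\dfrac{2n\kappa B}{\mu\varepsilon}$.*

A step of order $1/n$ thus needs $\tilde O(n/\mu)$ iterations, in line with the schedule assumed by SVZ. The width does not depend on $d$ or $J$, so the bound also covers training for unlimited time. If $\lambda>0$, no lower bound on $H$ is needed.

The proof uses one property of the initialization. Call $W_0$ **$(\tau,\omega)$-good** on a set $\mathcal Z$ of inputs if

$$\big|\langle g(x;W),g(\bar x;W')\rangle-k(x,\bar x)\big|\le\omega \tag{2}$$

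for all $x,\bar x\in\mathcal Z$ and all $W,W'$ within distance $\tau$ of $W_0$.

**Lemma 1.** *Let $\gamma_m=m^{-1/6}$ if $s=1$, and $\gamma_m=m^{-1/2}$ if $s\ge2$. There is $C=C(s,L)$ such that, for $\tau\ge2$, $m\ge\tau^C$ and any two inputs, $W_0$ is $(\tau,\tau^C\gamma_m)$-good on these inputs with probability at least $1-Cme^{-\tau}$.*

**Lemma 2.** *Suppose Assumption 1 holds and $W_0$ is $(\tau,\omega)$-good on $\{x,x_1,\dots,x_n\}$, where $\tau\ge9n\sqrt\kappa B/\mu$ and $\omega\le\min\{1,\mu/(8n)\}$. If $0<\eta\le1/(n\kappa+\lambda)$, then for every $J\ge0$,*

$$|F(x;W_J)-f_{\mathrm{NTK}}(x)|\le\frac{nB}{\mu}\Big[\kappa(1-\eta\mu)^J+6\omega\Big(1+\frac{n\kappa}{\mu}\Big)\Big].$$

Appendix A proves both lemmas and the theorem. It also proves that fixing $s$ is necessary.

**Proposition 1.** *Theorem 1 fails for widths bounded by a fixed polynomial in $s$, even when $L=n=\lambda=B=1$ and $\varepsilon=\delta=1/4$.*

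**Confidence intervals.** For $\lambda>0$, write $g(x)=g(x;W_0)$ and define

$$V=\lambda I+\sum_{i=1}^ng(x_i)g(x_i)^\top,\qquad \hat\sigma^2(x)=g(x)^\top V^{-1}g(x),\qquad \beta(\delta)=\sqrt\lambda\,S+\nu\sqrt{2\log(2/\delta)}.$$

**Theorem 2.** *Suppose Assumption 2 holds, the inputs are fixed, and $y_i=h(x_i)+\xi_i$. Train as in Theorem 1 with accuracy $\varepsilon/2$, $\lambda_0=0$ and $B=1+\nu\sqrt{2\log(6n/\delta)}$. If $m\ge\mathrm{poly}(n,S,\nu,1/\lambda,1/\varepsilon,\log(1/\delta))$, then for every $x$, with probability at least $1-\delta$,*

$$|h(x)-f_{\mathrm{NN}}(x)|\le\varepsilon+\beta(\delta/3)\,\hat\sigma(x).$$

The proof is in Appendix B.

## 4 Algorithm

We apply these results to NeuralGCB, the algorithm of SVZ. It has levels $r=1,\dots,r_{\max}=\lceil\log_2T\rceil$, thresholds $w_r=w_02^{-r}$, batch sizes $q_r\ge1$, and parameters $\beta,\eta_0,\alpha_0$.

Level $r$ stores a set $\Psi_r$ of rounds, initially empty. Whenever $|\Psi_r|$ is a multiple of $q_r$, a net $f_r$ is trained from $W_0$ on these rounds, and $\hat\sigma_r$ is computed from the same data.

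In round $t$, identify each action with its context and break ties by smallest index. Start at $r=1$, with $\mathcal A_1$ the set of all actions.

1. Suppose $\hat\sigma_r\le w_r$ throughout $\mathcal A_r$. Let $a$ maximize $f_r+\beta\hat\sigma_r$ on $\mathcal A_r$.
   - If $\hat\sigma_r(a)\le\eta_0/\sqrt t$, play $a$ and store $t$ in $\Psi_{r+1}$ (*type 1*).
   - Otherwise, go to level $r+1$. The set $\mathcal A_{r+1}$ consists of the actions of $\mathcal A_r$ at which $f_r+\beta\hat\sigma_r\ge\max_{\mathcal A_r}(f_r-\beta\hat\sigma_r)$.
2. In the remaining case, store $t$ in $\Psi_r$.
   - If $r=1$, or if this case has already occurred more than $\alpha_04^r$ times at level $r$, play the first $a\in\mathcal A_r$ with $\hat\sigma_r(a)>w_r$ (*type 2*).
   - Otherwise, play the maximizer of $f_{r-1}$ on $\mathcal A_{r-1}$ (*type 3*).

We take $T\ge\max\{4,4w_0^2/\eta_0^2\}$. Then $w_{r_{\max}-1}\le\eta_0/\sqrt T$, so each round ends by level $r_{\max}-1$.

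**Theorem 3.** *Suppose Assumption 2 holds with independent noise variables. Regard $s,L,\lambda,S,\nu,w_0,\eta_0$ as positive constants. Take $\alpha_0=O(\Gamma_k(T))$ and $\beta=1+\beta(\delta/(3KTr_{\max}))$. Use the training schedule of Theorem 2 for $n=T$ and $\varepsilon=(\lambda+2T\kappa)^{-1/2}$. If $m$ exceeds a polynomial in $T$, $K$ and $\log(1/\delta)$, then with probability at least $1-\delta$,*

$$R(T)=\tilde O\Big(\sqrt{T\Gamma_k(T)}+\sqrt{T\Gamma_k(T)\log(1/\delta)}+\max_rq_r\,\Gamma_k(T)\Big),$$

*where $\tilde O$ hides logarithms of $T$ and $K$.*

The proof is in Appendix C. The bound is that of SVZ's Theorem 3, but two conventions differ from their printed text. Neither affects Theorem 1.

First, SVZ allow martingale noise. However, their regret proof uses a confidence interval that requires each level's inputs to be independent of its noise. We verify the necessary conditional independence when the noise variables are independent.

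Second, their pseudo code refreshes $\hat\sigma_r$ between retrainings, and their proof charges at most $q_r$ rounds to a batch with an outdated net. Rounds that merely pass through level $r$ also use that net, and their number is not bounded by $q_r$. We therefore refresh $f_r$ and $\hat\sigma_r$ together. The two rules agree when $q_r=1$.

We claim no regret bound for martingale noise or for the other batching rule.

## 5 Conclusion

The approximation theorem reduces to the single estimate (2). The kernel in that estimate can be computed by a forward induction in which every Gaussian row is fresh. Once (2) is known, the analysis of training is deterministic and makes no further use of the architecture.

## Appendix A. Proof of Theorem 1

### A.1 Proof Preliminaries

Write $X\lesssim Y$ if $X\le\tau^{C'}Y$ for some $C'$ depending only on $s$ and $L$. Since $\tau\ge2$, this absorbs constants. The constant $C$ of Lemma 1 is chosen last. It is taken large enough that $m\ge2\tau$ and that every quantity shown below to be $\lesssim m^{-1/6}$ is at most $1/2$.

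A standard Gaussian $X$ satisfies $\|X\|_{L^p}\le\sqrt p$ for $p\geq 2$, and $\Pr(|X|>\sqrt{2\tau})\le2e^{-\tau}$. We use three further standard facts.

**Fact 1.** *If $Y_1,\dots,Y_m$ are independent and centered, then $|\sum_iY_i|\lesssim(\sum_i\|Y_i\|_{L^\tau}^2)^{1/2}$ with probability at least $1-e^{-\tau}$.*

Indeed, symmetrization and the inequalities of Khintchine and Minkowski give $\|\sum_iY_i\|_{L^\tau}\le2\sqrt\tau(\sum_i\|Y_i\|_{L^\tau}^2)^{1/2}$. Now apply Markov's inequality.

In particular, for a standard Gaussian vector $w$ and a fixed square matrix $M$, with probability at least $1-e^{-\tau}$,

$$|w^\top Mw-\operatorname{tr}M|\lesssim\|M\|_F. \tag{3}$$

To see this, diagonalize $(M+M^\top)/2$. The difference becomes $\sum_i\theta_i(X_i^2-1)$, with independent standard Gaussians $X_i$ and $\sum_i\theta_i^2\le\|M\|_F^2$.

**Fact 2** (Vershynin, 2012, Corollary 5.35). *A standard Gaussian matrix with at most $m$ rows and at most $m$ columns has norm at most $3\sqrt m$ with probability at least $1-2e^{-m/2}$.*

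**Fact 3.** *On $[-1,1]$, the function $\phi_0$ is $\frac12$-Hölder, and $\phi_j$ is Lipschitz for $j\ge1$.*

The first claim follows from $\phi_0(\rho)=(\pi-\arccos\rho)/(2\pi)$. For the second, the bivariate Gaussian density $p_\rho(u,v)$ satisfies $\partial_\rho p_\rho=\partial_u\partial_vp_\rho$. Integration by parts gives $\phi_j'=j^2\phi_{j-1}$ on $(-1,1)$. This is bounded, and $\phi_j$ is continuous at $\pm1$.

### A.2 Proof of Lemma 1

In this proof, $W^l$ denotes a layer of $W_0$, and a bar marks a quantity computed at $\bar x$. Put $D^l=\operatorname{diag}\sigma_s'(z^l)$. All estimates are made for every ordered pair drawn from the two inputs, including equal pairs.

We discard $O_L(m)$ events, each of probability at most $2e^{-\tau}$. To begin with, Fact 2 lets us assume $\|W^l\|\le3\sqrt m$ for $l\ge2$.

**Step 1: the activations.** We show that for $1\le l\le L$,

$$|\langle a^l,\bar a^l\rangle-\Sigma_l|\lesssim m^{-1/2},\qquad \Big|\frac cm\operatorname{tr}(D^l\bar D^l)-\dot\Sigma_l\Big|\lesssim\gamma_m, \tag{4}$$

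$$\|z^l\|_\infty\lesssim1,\qquad \#\{i:|z_i^l|\le m^{-1/3}\}\lesssim m^{2/3}. \tag{5}$$

The first bound in (4) is trivial at layer $0$. Assume it at layer $l-1$, and condition on the layers before $l$. The pairs $(z_i^l,\bar z_i^l)$ are then independent, identically distributed, centered Gaussian vectors. Their variances $\|a^{l-1}\|^2$ and $\|\bar a^{l-1}\|^2$ differ from $1$ by $\lesssim m^{-1/2}$, and so lie in $[\frac12,\frac32]$. Their correlation $\rho$ satisfies $|\rho-\Sigma_{l-1}|\lesssim m^{-1/2}$.

For $j\in\{s-1,s\}$, the variables $\sigma_j(z_i^l)\sigma_j(\bar z_i^l)$ have $L^\tau$ norm $\lesssim1$. Homogeneity and Fact 1 give

$$\Big|\frac1m\sum_i\sigma_j(z_i^l)\sigma_j(\bar z_i^l)-\big(\|a^{l-1}\|\,\|\bar a^{l-1}\|\big)^j\phi_j(\rho)\Big|\lesssim m^{-1/2}.$$

By Fact 3, the subtracted term differs from $\phi_j(\Sigma_{l-1})$ by $\lesssim m^{-1/2}$ if $j\ge1$, and by $\lesssim m^{-1/4}$ if $j=0$. This proves (4).

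The first bound in (5) is the Gaussian tail bound. The count in (5) is a sum of independent indicators with total mean at most $2m^{2/3}$, so Fact 1 gives the second. Note that (5) implies $\|D^l\|\lesssim1$.

**Step 2: the kernel at initialization.** Let

$$P^l=\frac{\partial z^l}{\partial W}\Big(\frac{\partial\bar z^l}{\partial W}\Big)^{\!\top}.$$

Then $P^1=\Theta_0I$ and $P^{L+1}=\langle g(x;W_0),g(\bar x;W_0)\rangle$. Differentiating $z^{l+1}=W^{l+1}a^l$ in $W^{l+1}$ and in the earlier layers gives

$$P^{l+1}=\langle a^l,\bar a^l\rangle I+W^{l+1}M^l(W^{l+1})^\top,\qquad M^l=\frac cmD^lP^l\bar D^l. \tag{6}$$

By induction, $\|P^l\|\lesssim1$. Hence $\|M^l\|_F\le\sqrt m\,\|M^l\|\lesssim m^{-1/2}$.

We claim that $\max_i|P^l_{ii}-\Theta_{l-1}|\lesssim\gamma_m$ for $l\le L+1$. This is clear for $l=1$; assume it for $l$. The matrix $M^l$ depends only on $W^1,\dots,W^l$, so (3) applies to each row of $W^{l+1}$. It gives, for every $i$,

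$$\Big|P_{ii}^{l+1}-\langle a^l,\bar a^l\rangle-\frac cm\sum_jD_{jj}^l\bar D_{jj}^lP_{jj}^l\Big|\lesssim m^{-1/2}.$$

Replacing each $P^l_{jj}$ by $\Theta_{l-1}$ costs $\lesssim\gamma_m$. By (4), $P_{ii}^{l+1}$ therefore differs from $\Sigma_l+\dot\Sigma_l\Theta_{l-1}=\Theta_l$ by $\lesssim\gamma_m$. This proves the claim. At the last layer it reads

$$|\langle g(x;W_0),g(\bar x;W_0)\rangle-k(x,\bar x)|\lesssim\gamma_m. \tag{7}$$

**Step 3: moving the weights.** The block of $g$ belonging to layer $l$ is $b^l(a^{l-1})^\top$, where

$$b^{L+1}=1,\qquad p^l=\sqrt{c/m}\,(W^{l+1})^\top b^{l+1},\qquad b^l=D^lp^l.$$

Unrolling gives $p^l=\sqrt{c/m}\,Q^l(W^{L+1})^\top$. Here $Q^l$ is the product of the matrices $\sqrt{c/m}\,(W^j)^\top D^j$ for $l<j\le L$. Thus $\|Q^l\|\lesssim1$, and $Q^l$ is independent of $W^{L+1}$. Given the hidden layers, each coordinate of $p^l$ is a centered Gaussian of variance at most $c\|Q^l\|^2/m$. The Gaussian tail bound yields

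$$\|p^l\|_\infty\lesssim m^{-1/2},\qquad\text{and hence}\qquad\|b^l\|\lesssim1. \tag{8}$$

The rest of the proof is deterministic. Take any $\tilde W$ within distance $\tau$ of $W_0$, and mark its quantities with tildes. We claim that for $l\le L$,

$$\|\tilde z^l-z^l\|\lesssim1,\qquad\|\tilde a^l-a^l\|\lesssim m^{-1/2}. \tag{9}$$

The first bound follows from the second at layer $l-1$, because

$$\tilde z^l-z^l=(\tilde W^l-W^l)\tilde a^{l-1}+W^l(\tilde a^{l-1}-a^{l-1}),$$

and the last term vanishes when $l=1$. By (5), all coordinates of $z^l$ and $\tilde z^l$ are then $\lesssim1$ in absolute value. On this range $\sigma_s$ has Lipschitz constant $\lesssim1$. This gives the second bound, and also $\|\tilde D^l\|\lesssim1$.

If $s\ge2$, then $\sigma_s'$ also has Lipschitz constant $\lesssim1$ on this range, so $\|\tilde D^l-D^l\|_F\lesssim1$. If $s=1$, the $i$th diagonal entry can change only if $|z_i^l|\le m^{-1/3}$ or $|\tilde z_i^l-z_i^l|>m^{-1/3}$. By (5) and (9), there are $\lesssim m^{2/3}$ such indices. In both cases,

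$$\|\tilde D^l-D^l\|_F\lesssim\sqrt m\,\gamma_m. \tag{10}$$

Now subtract the two backward recursions:

$$\tilde b^l-b^l=\sqrt{c/m}\,\tilde D^l\Big[(\tilde W^{l+1})^\top(\tilde b^{l+1}-b^{l+1})+(\tilde W^{l+1}-W^{l+1})^\top b^{l+1}\Big]+(\tilde D^l-D^l)p^l.$$

The last term has norm at most $\|\tilde D^l-D^l\|_F\|p^l\|_\infty\lesssim\gamma_m$, by (8) and (10). Therefore $\|\tilde b^l-b^l\|\lesssim\|\tilde b^{l+1}-b^{l+1}\|+\gamma_m$, and so $\|\tilde b^l-b^l\|\lesssim\gamma_m$ for all $l$.

Together with (8) and (9), this gives $\|g(x;\tilde W)-g(x;W_0)\|\lesssim\gamma_m$ and $\|g(x;W_0)\|\lesssim1$. The same bounds hold at $\bar x$. Combining them with (7) proves the lemma. ∎

### A.3 Proof of Lemma 2

Let $\mathcal B$ be the ball of radius $\tau$ about $W_0$. Let $G(W)$ be the matrix with rows $g(x_i;W)^\top$. For $W,W'\in\mathcal B$, (2) gives

$$\|G(W)G(W')^\top-H\|\le n\omega,\qquad\|G(W)\|\le\sqrt{2n\kappa}.$$

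Since $\|H\|\le n\kappa$, we also have $\eta\lambda\le\eta\mu\le1$ and $\|I-\eta(H+\lambda I)\|\le1-\eta\mu$.

Write $u_j=W_j-W_0$, $G_j=G(W_j)$ and $e_j=(F(x_i;W_j)-y_i)_i$. Gradient descent is the first of the following recursions. The other two define $v_j\in\mathbb R^n$ and $A_j\ge0$, both starting from zero:

$$\begin{aligned}u_{j+1}&=(1-\eta\lambda)u_j-\eta G_j^\top e_j,\\ v_{j+1}&=(1-\eta\lambda)v_j-\eta e_j,\\ A_{j+1}&=(1-\eta\lambda)A_j+\eta\|e_j\|.\end{aligned}$$

Suppose $W_0,\dots,W_{j-1}\in\mathcal B$. The three recursions unroll with the same nonnegative weights. Hence, for $W\in\mathcal B$ and $z\in\{x,x_1,\dots,x_n\}$,

$$\|u_j\|\le\sqrt{2n\kappa}\,A_j,\qquad|\langle g(z;W),u_j\rangle-k_z^\top v_j|\le\sqrt n\,\omega A_j. \tag{11}$$

If also $W_j\in\mathcal B$, integrating from $W_0$ to $W_j$ with (1) gives

$$|F(z;W_j)-k_z^\top v_j|\le\sqrt n\,\omega A_j,\qquad\|e_j+y-Hv_j\|\le n\omega A_j. \tag{12}$$

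**The iterates stay in the ball.** We prove by induction that $W_j\in\mathcal B$ and

$$\Phi_j:=\|e_j\|+\tfrac\mu2A_j\le3\|y\|.$$

This holds at $j=0$, where $e_0=-y$. Suppose it holds up to $j$. Then

$$A_{j+1}\le A_j+\|e_j\|/\mu\le2\Phi_j/\mu\le6\|y\|/\mu.$$

By (11) and $\|y\|\le\sqrt nB$, we get $\|u_{j+1}\|\le6\sqrt{2\kappa}\,nB/\mu\le\tau$. So $W_{j+1}\in\mathcal B$.

Let $G_*$ be the average of $G$ over the segment from $W_j$ to $W_{j+1}$. By (1),

$$e_{j+1}=e_j-\eta G_*G_j^\top e_j-\eta\lambda G_*u_j.$$

Here $\|G_*G_j^\top-H\|\le n\omega\le\mu/8$. Also, (11) and (12) give $\|G_*u_j-(e_j+y)\|\le2n\omega A_j\le\mu A_j/4$. Consequently,

$$\|e_{j+1}\|\le\big(1-\tfrac78\eta\mu\big)\|e_j\|+\eta\lambda\big(\|y\|+\tfrac\mu4A_j\big).$$

Adding $\frac\mu2A_{j+1}$ and using $\lambda\le\mu$, we obtain

$$\begin{aligned}\Phi_{j+1}&\le\big(1-\tfrac38\eta\mu\big)\|e_j\|+\big(1-\tfrac12\eta\lambda\big)\tfrac\mu2A_j+\eta\lambda\|y\|\\&\le\big(1-\tfrac13\eta\lambda\big)\Phi_j+\eta\lambda\|y\|\;\le\;3\|y\|.\end{aligned}$$

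This closes the induction. In particular, (12) holds for all $j$, with $A_j\le6\|y\|/\mu$.

**The coefficients approach those of the regressor.** Let $v^*=(H+\lambda I)^{-1}y$. Then

$$v_{j+1}-v^*=\big(I-\eta(H+\lambda I)\big)(v_j-v^*)-\eta(e_j+y-Hv_j).$$

Using (12) and summing a geometric series,

$$\|v_J-v^*\|\le(1-\eta\mu)^J\frac{\|y\|}\mu+\frac{6n\omega\|y\|}{\mu^2}.$$

Since $\|k_x\|\le\sqrt n\,\kappa$, the first bound in (12) gives

$$|F(x;W_J)-k_x^\top v^*|\le\sqrt n\,\kappa\|v_J-v^*\|+6\sqrt n\,\omega\|y\|/\mu.$$

Substituting the bound on $\|v_J-v^*\|$ and $\|y\|\le\sqrt nB$ finishes the proof. ∎

### A.4 Completing the Proof of Theorem 1

Apply Lemma 1 with $\tau=m^{1/(12C)}$ to every pair from a fixed set of $N$ inputs. Provided $\tau\ge2$,

$$W_0\text{ is }\big(m^{1/(12C)},\,m^{-1/12}\big)\text{-good on the set, except with probability at most }C'N^2e^{-\tau/2}. \tag{13}$$

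Here $C'=\sup_{\tau\ge2}C\tau^{12C}e^{-\tau/2}$ depends only on $s$ and $L$.

Take the set $\{x,x_1,\dots,x_n\}$. A width polynomial in the parameters of Theorem 1 makes the failure probability at most $\delta$. It also meets the hypotheses of Lemma 2 and makes the $\omega$ term there at most $\varepsilon/2$. The condition on $J$ makes the other term at most $\varepsilon/2$. ∎

The event (13) depends only on $W_0$ and the set of inputs. On it, the conclusion holds simultaneously for all admissible datasets with inputs from that set, however their labels were chosen.

### A.5 Proof of Proposition 1

Take the single data point $(x,1)$, so that $f_{\mathrm{NTK}}(x)=\kappa/(\kappa+1)\ge2/3$. Let $m$ be bounded by a fixed power of $s$, and let $s\to\infty$.

With probability tending to one, all coordinates of $z^1$ and $W^2$ are initially at most $s^{1/4}$ in absolute value. They are then at most $2s^{1/4}$ throughout the unit ball about $W_0$. Since $c\le2/s!$, on this ball

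$$\|g(x;W)\|^2\le c(1+s^2)(2s^{1/4})^{2s}\longrightarrow0.$$

For large $s$ we thus have $\|g\|\le1/3$ and $|F|\le1/3$ on the ball. If $\|u_j\|\le1$, then $\|u_{j+1}\|\le1-\eta+\frac49\eta\le1$. So the iterates never leave the ball, and $|f_{\mathrm{NN}}(x)-f_{\mathrm{NTK}}(x)|\ge1/3$ for every $J$. ∎

## Appendix B. Proof of Theorem 2

We use the bias and noise decomposition of Vakili et al. (2021). For $v\in\mathbb R^n$, let

$$E(v)=\Big\|k(\cdot,x)-\sum_iv_ik(\cdot,x_i)\Big\|_k^2+\lambda\|v\|^2,$$

where $\|\cdot\|_k$ is the Hilbert space norm. Its minimizer is $v=(H+\lambda I)^{-1}k_x$. Write the minimum as $\lambda\varsigma^2$. Since $f_{\mathrm{NTK}}(x)=v^\top y$, the reproducing property gives

$$|h(x)-f_{\mathrm{NTK}}(x)|\le\sqrt\lambda\,S\varsigma+|v^\top\xi|,\qquad\|v\|\le\varsigma. \tag{14}$$

The vector $v$ is deterministic. Hence, with probability at least $1-\delta'$,

$$|v^\top\xi|\le\nu\|v\|\sqrt{2\log(2/\delta')}. \tag{15}$$

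Next let $\hat E(v)=\|g(x)-\sum_iv_ig(x_i)\|^2+\lambda\|v\|^2$. Its minimum is $\lambda\hat\sigma^2(x)$. On the event (13), with $\omega=m^{-1/12}$, its minimizer $\hat v$ satisfies $\lambda\|\hat v\|^2\le\hat E(0)\le2\kappa$. Expanding both squares and using (2),

$$\lambda\varsigma^2\le E(\hat v)\le\lambda\hat\sigma^2(x)+(n+1)\,\omega\,(1+2\kappa/\lambda).$$

At polynomial width, this gives $\beta(\delta')\varsigma\le\beta(\delta')\hat\sigma(x)+\varepsilon/2$.

Now suppose that (13) and (15) hold and that all $|y_i|\le B$. Theorem 1 and (14) then yield

$$|h(x)-f_{\mathrm{NN}}(x)|\le\varepsilon+\beta(\delta')\hat\sigma(x). \tag{16}$$

With $\delta'=\delta/3$, each of the three conditions fails with probability at most $\delta/3$. ∎

## Appendix C. Proof of Theorem 3

**The confidence intervals hold.** We adapt the independence argument of Auer (2002). Fix a level $r$. Consider whether a round is stored at a level at most $r$ and, if so, its level, type and action. Given $W_0$, these depend only on the earlier rewards at levels below $r$ and the earlier actions and types at levels up to $r$.

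Suppose a run ends with $\Psi_r=\mathcal I$. By induction on $t$, changing the noise on $\mathcal I$ changes none of these data. So the event $\{\Psi_r=\mathcal I\}$, and on it the actions played during $\mathcal I$, are functions of $W_0$ and $(\xi_t)_{t\notin\mathcal I}$. Conditionally on these variables, $(\xi_t)_{t\in\mathcal I}$ remain independent and sub-Gaussian.

Summing over $\mathcal I$ shows that (15) holds with probability at least $1-\delta'$ for the dataset used at level $r$ in a given round $t$ and a given test point $x_{t,a}$. Take $\delta'=\delta/(3KTr_{\max})$ and a union bound over $(t,a,r)$. Also impose (13) on all $KT$ contexts, and $|y_t|\le B$ for all $t$. With probability at least $1-\delta$, (16) then holds at every round, level and action.

By (2), we have $\|g(x)\|^2\ge1$ and $\|V\|\le\lambda+2T\kappa$. Hence $\hat\sigma_r\ge\varepsilon$, and

$$|h-f_r|\le\beta\hat\sigma_r.$$

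**Regret in one round.** The last bound shows that an optimal action is never eliminated. A round of type 1 therefore costs at most $2\beta\eta_0/\sqrt t$.

A round reaching level $r\ge2$ has $\hat\sigma_{r-1}\le w_{r-1}$ on $\mathcal A_{r-1}$. So every action in $\mathcal A_r$ costs at most $4\beta w_{r-1}$, and the maximizer of $f_{r-1}$ costs at most $2\beta w_{r-1}$. Rounds of types 2 and 3 at level $r\ge2$ thus cost at most $\min\{1,8\beta w_r\}$.

**Counting rounds.** We use the determinant potential, as in Abbasi-Yadkori et al. (2011). Consider a batch at level $r$, possibly incomplete, that contains $N\le q_r$ rounds of type 2. Let $V$ and $V^+$ be the matrices before and after adding it. Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$,

$$\log\frac{\det V^+}{\det V}\ge\log(1+Nw_r^2)\ge\frac{N}{w_r^{-2}+q_r}.$$

Over all batches, the left side sums to $\log\det(I+\hat H/\lambda)$, where $\hat H$ is the Gram matrix of the gradients in $\Psi_r$. By (2), $I+\hat H/\lambda\preceq(1+T\omega/\lambda)(I+H/\lambda)$. So the sum is at most $\hat\Gamma:=\Gamma_k(T)+1$ once $\omega\le\lambda/T^2$.

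Level $r$ therefore has at most $(w_r^{-2}+q_r)\hat\Gamma$ rounds of type 2. By construction it has at most $\alpha_04^r+1$ rounds of type 3, and none if $r=1$. Put $\Lambda=\hat\Gamma+\alpha_0w_0^2$. For $r\ge2$, these rounds together cost at most

$$q_r\hat\Gamma+1+8\beta w_r\min\{T,\Lambda w_r^{-2}\}\le q_r\hat\Gamma+1+8\beta\sqrt{T\Lambda}.$$

Adding level 1 and the rounds of type 1 gives

$$R(T)\le4\beta\eta_0\sqrt T+\frac{4\hat\Gamma}{w_0^2}+r_{\max}\Big(\hat\Gamma\max_rq_r+1+8\beta\sqrt{T\Lambda}\Big).$$

Since $\Lambda=O(\Gamma_k(T))$ and $\beta=O\big(\sqrt{\log(KT/\delta)}\big)$, this is the stated bound. ∎
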